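# The Possible Limits of a Gibbs Frequency Spectrum and the Pitman–Yor Domain of Attraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the Gibbs partition of $\{1,\dots,n\}$ built from two fixed nonnegative weight sequences, one for the number of blocks and one for their sizes. No regularity is assumed of either. We show that if the ranked block sizes, divided by $n$, converge in distribution along all admissible $n$, then the limit is a two-parameter Poisson–Dirichlet law, a split into finitely many equal parts, or a mixture of pure dust and a single block. All of these occur. On scales $1\ll s_n\ll n$, any limit of the Young diagram that loses no area is nonrandom, and is a rectangle or an incomplete gamma curve. For $0<\alpha<1$, $\theta>-\alpha$ and aperiodic size weights, we give explicit necessary and sufficient conditions for convergence to $\mathrm{PD}(\alpha,\theta)$, and deduce a functional limit theorem for the spectrum jointly with the number of blocks. If the weights on the number of blocks may depend on $n$, then every law on mass partitions is a limit.

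**Keywords:** Gibbs partition; component frequency spectrum; Poisson–Dirichlet distribution; domain of attraction; limit shape; regular variation.

## 1. Introduction

For a random partition of $\{1,\dots,n\}$, let $M_{jn}$ count the blocks of size $j$. Write $\mathbf M_n=(M_{1n},\dots,M_{nn})$ for the frequency spectrum and $K_n=\sum_jM_{jn}$ for the number of blocks. Many models in combinatorics, genetics and statistical mechanics satisfy

$$
P(\mathbf M_n=\mathbf m,\ K_n=k)=C_{nk}\prod_{j=1}^n\frac{q_j^{m_j}}{m_j!},\qquad \sum_j m_j=k,\quad \sum_j jm_j=n. \tag{1.1}
$$

Maller and Shemehsavar [13] set out to describe the large sample behaviour of the whole spectrum from (1.1) alone. They obtain a general transform formula and evaluate its limits for the Pitman–Yor weights. This raises two questions. Which limits can (1.1) produce? And which weights produce the Pitman–Yor limit?

We work mainly with Gibbs partitions in the sense of [14, Section 1.5], for which

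$$
C_{nk}=\frac{k!\,v_k}{Z_n},\qquad Z_n=[z^n]V(Q(z)),\qquad V(z)=\sum_{k\ge1}v_kz^k,\quad Q(z)=\sum_{j\ge1}q_jz^j. \tag{1.2}
$$

The series are formal, and the weights $v_k,q_j\ge0$ do not depend on $n$. We assume only that $Z_n>0$ for infinitely many $n$. Limits are always taken along **all** such $n$. We write $\rho\in[0,\infty]$ for the radius of convergence of $\sum Z_nz^n$.

The choice $v_k=1/k!$ gives assemblies, including permutations with cycle weights. The choice $v_k=1$ gives renewal processes conditioned to visit $n$. The law of the partition is unchanged by the rescaling

$$
q_j\mapsto ab^jq_j,\qquad v_k\mapsto a^{-k}v_k,\qquad a,b>0. \tag{1.3}
$$

Limit theorems for (1.2) usually begin with a regularity hypothesis on the weights. Here we assume only that a limit exists, and derive its form and the regularity it forces, as in the classical theory of stable and extreme value laws.

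Section 2 classifies the limits. Section 3 determines the Pitman–Yor domain of attraction and discusses earlier work. The proofs are in Section 4, with three lemmas left to an Appendix.

## 2. Limit Types for Gibbs Partitions

Let $\mathbf X_n$ list the block sizes in decreasing order, divided by $n$ and padded with zeros. It takes values in

$$
\nabla=\Big\{x_1\ge x_2\ge\dots\ge0:\ \sum_i x_i\le1\Big\},
$$

with the product topology. Put $\mathbf 0=(0,0,\dots)$ and $\mathbf e=(1,0,\dots)$.

Recall that $\mathrm{PD}(\alpha,\theta)$ is the law of the ranked values of $W_i\prod_{l<i}(1-W_l)$, where the $W_i$ are independent $\mathrm{Beta}(1-\alpha,\theta+i\alpha)$ variables [14, Section 3.2]. When $\alpha<0$ and $\theta=-L\alpha$, the sequence stops with $W_L=1$, and the result is a ranked symmetric Dirichlet vector.

**Theorem 2.1.** *Assume (1.1) and (1.2), and suppose that $\mathbf X_n$ converges in distribution. Then the limit is one of the following:*

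- *(i) $\mathrm{PD}(\alpha,\theta)$ with $0\le\alpha<1$ and $\theta>-\alpha$;*
- *(ii) $\mathrm{PD}(\alpha,\theta)$ with $\alpha<0$ and $\theta=-L\alpha$ for an integer $L\ge2$;*
- *(iii) the point mass at $(1/L,\dots,1/L,0,\dots)$, with $L\ge2$ equal parts;*
- *(iv) $c\delta_{\mathbf e}+(1-c)\delta_{\mathbf 0}$ with $0\le c\le1$.*

*Each of these laws is the limit for some weights. In cases (i) and (ii) we have $0<\rho<\infty$, and*

$$
x\mapsto\sum_{j\le x}jq_j\rho^j\ \text{ is regularly varying at }\infty\text{ with index }1-\alpha, \tag{2.1}
$$

$$
u\mapsto V'(Q(\rho e^{-u}))\ \text{ is regularly varying at }0\text{ with index }-(\alpha+\theta). \tag{2.2}
$$

Logarithmic assemblies, for which $jq_j\rho^j\to\theta$, have the limit $\mathrm{PD}(0,\theta)$; see [1]. The following is a converse.

**Corollary 2.1.** *Let $v_k=1/k!$, and suppose that $\mathbf X_n$ has a limit law not of type (iv). Then the limit is $\mathrm{PD}(0,\theta)$ for some $\theta>0$, and $\sum_{j\le x}jq_j\rho^j\sim\theta x$ as $x\to\infty$.*

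Next we look at smaller scales. Given $s_n>0$, define

$$
\mu_n=\sum_j\frac{jM_{jn}}n\,\delta_{j/s_n},\qquad
Y_n(x)=\frac{s_n}{n}\sum_{j>xs_n}M_{jn}=\int_{(x,\infty)}\frac{\mu_n(dy)}{y}.
$$

Thus $Y_n$ is the Young diagram scaled to unit area. We say that it converges *without loss of area* if $\mu_n$ converges in distribution, for the weak topology, to a possibly random probability measure $\mu$ on $(0,\infty)$.

**Theorem 2.2.** *Assume (1.1) and (1.2). Let $s_n\to\infty$ with $s_n/n\to0$, and suppose that the diagram converges without loss of area. Then $\mu$ is nonrandom, and is a point mass or a gamma law. Hence the limit shape is a rectangle or has the form*

$$
Y(x)=\frac{b^\kappa}{\Gamma(\kappa)}\int_x^\infty y^{\kappa-2}e^{-by}\,dy,\qquad b,\kappa>0.
$$

*In the latter case $0<\rho<\infty$, and $\sum_{j\le x}jq_j\rho^j$ is regularly varying with index $\kappa$.*

Some restriction on $C_{nk}$ is needed in Theorem 2.1. Indeed, (1.1) by itself places no constraint on the limit.

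**Theorem 2.3.** *There is a single sequence $q_j>0$ with the following property. For every probability law on $\nabla$, there are constants $C_{nk}>0$ in (1.1) for which $\mathbf X_n$ converges to that law.*

## 3. The Domain of Attraction of the Pitman–Yor Law

In this section $0<\alpha<1$ and $\theta>-\alpha$. Call $(q_j)$ *aperiodic* if the differences of the elements of $\{j:q_j>0\}$ have greatest common divisor 1. This holds when all $q_j$ are positive, as in [13].

**Theorem 3.1.** *Assume (1.1) and (1.2) with $(q_j)$ aperiodic, and let $0<\alpha<1$, $\theta>-\alpha$. Then $\mathbf X_n$ converges to $\mathrm{PD}(\alpha,\theta)$ if and only if, after a rescaling (1.3), the following three conditions hold.*

**(A)** *$\sum_jq_j=1$, and $A(x):=1/\sum_{j>x}q_j$ is regularly varying with index $\alpha$.*

**(B)** *$H(x):=\sum_{k\le x}kv_k$ is regularly varying with index $1+\theta/\alpha$.*

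**(C)** *With $h(n):=H(A(n))/n$,*

$$
\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \frac{A(n)}{h(n)}\sum_{1\le\ell\le\delta n}q_{n-\ell}\,h(\ell)=0.
$$

*Given (A) and (B), condition (C) holds automatically if $\alpha+\theta>1$, or if $q_n=O(1/(nA(n)))$.*

Convergence of the largest blocks therefore controls the small blocks and their total number as well.

**Corollary 3.1.** *Under the equivalent conditions of Theorem 3.1, with the weights normalised as in (A),*

$$
\Big(\mathbf X_n,\frac{K_n}{A(n)}\Big)\xrightarrow{D}\Big(\mathbf X,\ \lim_{i\to\infty}iX_i^\alpha\Big),\qquad \mathbf X\sim\mathrm{PD}(\alpha,\theta).
$$

*Jointly with this, $M_{jn}/K_n\to q_j$ in probability for each $j$, and for every $\varepsilon\in(0,1)$,*

$$
\Big(\sum_{j>\lambda n}M_{jn}\Big)_{\varepsilon\le\lambda\le1}\xrightarrow{D}\big(\#\{i:X_i>\lambda\}\big)_{\varepsilon\le\lambda\le1}
$$

*in the Skorokhod $J_1$ topology.*

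A functional limit of this kind was suggested in [13]. For the Pitman–Yor weights themselves it already follows from the almost sure convergence of the ranked frequencies. Corollary 3.1 gives it for all aperiodic weights in the domain of attraction.

**Remarks.** (i) Kerov [12] showed that Gibbs partitions (1.2) which are exactly consistent in $n$ belong to the two-parameter family; see also Gnedin and Pitman [11], and Zabell [17] for a characterisation through prediction rules. Theorem 2.1 assumes no consistency. Its algebraic step adapts their arguments. The new point is that the product form survives passage to the limit, for arbitrary weights. In the direct direction, Stufler [15, 16] obtains limits of type (iv) and two-parameter Poisson–Dirichlet limits under regular variation hypotheses.

(ii) Erlihson and Granovsky [7] obtained the gamma shapes with $\kappa>1$ for assemblies with $q_j\sim cj^{\kappa-2}$. Fatkullin and Slastikov [8] found gamma and step shapes for grand canonical ensembles with regular weights. The gamma law enters Theorem 2.2 as a limit of an exponential family, an idea due to Balkema, Klüppelberg and Resnick [2].

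(iii) When $v_k=1$ we have $\theta=\alpha$, and (C) is the Caravenna–Doney criterion [5] for the strong renewal theorem. The threshold $\alpha+\theta>1$ then becomes the Garsia–Lamperti threshold $\alpha>1/2$ [9]. A downward induction on polynomial weights, like the one in Section 4.5, is also used in [5].

(iv) Condition (C) cannot be dropped when $\alpha+\theta<1$. It implies $q_n\le n^{\theta-1+o(1)}$. On the other hand, (A) is preserved, up to normalisation, if we add $j^{-\alpha}/\log j$ to $q_j=j^{-1-\alpha}$ at $j=2,4,8,\dots$.

(v) For $\alpha\le0$, and for the gamma shapes, we obtain only necessary conditions on the weights. Sufficiency can involve arithmetic. For example, let $V(z)=z^2$ and let $q$ be the indicator of the odd primes. Then (2.1) and (2.2) hold with $(\alpha,\theta)=(-1,2)$, while convergence asks for the equidistribution of Goldbach representations.

## 4. Proofs

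We use the standard results on regular variation in [4, Chapter 1]: uniform convergence, Potter's bounds, asymptotic inversion, and Karamata's integral and Tauberian theorems.

### 4.1 Randomising the size

For $m\ge0$ put $Z^{(m)}_n=[z^n]V^{(m)}(Q(z))$. Formal differentiation gives

$$
nZ_n^{(m)}=\sum_{j=1}^njq_jZ^{(m+1)}_{n-j}. \tag{4.1}
$$

Listed in uniformly random order, the block sizes equal a given composition $(j_1,\dots,j_k)$ of $n$ with probability $v_kq_{j_1}\cdots q_{j_k}/Z_n$. Hence the expected number of ordered $m$-tuples of distinct blocks with sizes $j_1,\dots,j_m$ is

$$
q_{j_1}\cdots q_{j_m}\,Z^{(m)}_{n-j_1-\dots-j_m}\big/Z_n. \tag{4.2}
$$

In particular, the size $J_n$ of the block containing a uniformly chosen element satisfies

$$
P(J_n=j)=\frac{jq_jZ^{(1)}_{n-j}}{nZ_n}. \tag{4.3}
$$

We shall average over $n$ with Boltzmann weights. This familiar device says something about large $n$ only if the generating function has a positive radius of convergence and a derivative that blows up there. Arbitrary weights need have neither property. The following key lemma supplies both.

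**Lemma 4.1.** *Suppose there is $\varepsilon\in(0,1)$ such that, for every $M$,*

$$
\liminf_{n\to\infty}P\big(M\le J_n\le(1-\varepsilon)n\big)>\varepsilon. \tag{4.4}
$$

*Then $\rho>0$. If $\rho<\infty$, then $\sup_nn^3Z_n\rho^n=\infty$.*

Assume (4.4) for the rest of this subsection, and let $t_*=\log\rho\in(-\infty,\infty]$. For $t<t_*$ and positive integers $r,a,m$, define

$$
G_r(t)=\sum_nn^rZ_ne^{tn},\qquad Q_a(t)=\sum_jj^aq_je^{tj},\qquad V_m(t)=\sum_nZ_n^{(m)}e^{tn}.
$$

Let $N=N_{r,t}$ have distribution $P(N=n)=n^rZ_ne^{tn}/G_r(t)$. Then

$$
N_{r,t}\to\infty\quad\text{in probability as }t\uparrow t_*,\ \text{ for each }r\ge3. \tag{4.5}
$$

When $\rho<\infty$, this holds because Lemma 4.1 gives $G_r(t)\to\infty$. When $\rho=\infty$, it holds because infinitely many $Z_n$ are positive.

Draw $r$ elements with replacement from the partition of $\{1,\dots,n\}$. Let $p_n(\mathbf a)$ be the probability that they induce a specified partition of $\{1,\dots,r\}$ with block sizes $\mathbf a=(a_1,\dots,a_m)$. By (4.2),

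$$
p^t(\mathbf a):=E\,p_{N_{r,t}}(\mathbf a)=\frac{V_m(t)\,Q_{a_1}(t)\cdots Q_{a_m}(t)}{G_r(t)}. \tag{4.6}
$$

Since $G_r(t)<\infty$ and $V_1(t),Q_a(t)>0$, this identity also shows that all $Q_a(t)$ and $V_m(t)$ are finite.

**Lemma 4.2.** *Suppose that $Q_2/Q_1\to\infty$ and $Q_1Q_3/Q_2^2\to1+1/\kappa$ as $t\uparrow t_*$, where $0<\kappa<\infty$. Then $t_*<\infty$, $Q_2(t)/Q_1(t)\sim\kappa/(t_*-t)$, and $\sum_{j\le x}jq_j\rho^j$ is regularly varying with index $\kappa$.*

### 4.2 The macroscopic limits

**Proof of Theorem 2.1.** We use Kingman's correspondence [14, Section 2.3; 3, Section 2.3]. A law on $\nabla$ is determined by its exchangeable partition probability function $p$, and weak convergence of laws implies pointwise convergence of these functions. Thus $p_n\to p$, where $p$ belongs to the limit $\mathbf X$. The function $p$ is symmetric and satisfies

$$
p(\mathbf a)=\sum_{i=1}^mp(\mathbf a^{i+})+p(\mathbf a,1), \tag{4.7}
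$$

where $\mathbf a^{i+}$ is obtained by adding 1 to $a_i$.

Suppose the limit is not of type (iv). Then $P(\delta<X_1<1-\delta)>0$ for some $\delta>0$, and (4.4) follows. By (4.5), $p^t(\mathbf a)\to p(\mathbf a)$ whenever $r=\sum a_i\ge3$. Also, for $a\ge2$,

$$
p(a)=E\sum_iX_i^a>0,\qquad p(a,1)=E\sum_iX_i^a(1-X_i)>0, \tag{4.8}
$$

and

$$
p(2,2)+p(2,1,1)=p(2,1)-p(3,1)=E\sum_iX_i^2(1-X_i)^2>0. \tag{4.9}
$$

*Step 1: a prediction rule.* Set

$$
\gamma_a(t)=\frac{Q_{a+1}}{Q_a},\qquad \beta_m(t)=\frac{V_{m+1}Q_1}{V_m},\qquad g_r(t)=\frac{G_{r+1}}{G_r}.
$$

If $V_m=0$, then $V_{m+1}=0$ too, and we put $\beta_m(t)=0$. By (4.6),

$$
p^t(\mathbf a^{i+})=p^t(\mathbf a)\frac{\gamma_{a_i}(t)}{g_r(t)},\qquad p^t(\mathbf a,1)=p^t(\mathbf a)\frac{\beta_m(t)}{g_r(t)}.
$$

Taking $\mathbf a=(2,1)$ shows that $\gamma_2(t)/g_3(t)$ has a finite positive limit and that $\gamma_1(t)/g_3(t)$ has a finite limit. For $r\ge3$, taking $\mathbf a=(r)$ and $\mathbf a=(r,1)$ shows that $\gamma_r(t)/g_r(t)$ and $\gamma_r(t)/g_{r+1}(t)$ have finite positive limits.

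It follows that, after division by $g_3(t)$, the functions $\gamma_a(t)$ and $g_r(t)$ converge to constants $\gamma_a$ and $g_r$, for $a\ge1$ and $r\ge3$. All of these are positive except possibly $\gamma_1$. Likewise $\beta_m(t)/g_3(t)$ has a finite limit $\beta_m$, provided $p(\mathbf a)>0$ for some $\mathbf a$ with $m$ parts and total at least 3. Thus, for $r\ge3$,

$$
p(\mathbf a^{i+})=p(\mathbf a)\frac{\gamma_{a_i}}{g_r},\qquad\text{and}\qquad p(\mathbf a,1)=p(\mathbf a)\frac{\beta_m}{g_r}\ \text{ if }p(\mathbf a)>0. \tag{4.10}
$$

If $\gamma_1=0$, then $p(2,2)=p(2,1,1)=0$, contrary to (4.9). So $\gamma_1>0$, and hence $p(2,2)>0$. Also $\beta_1>0$, by (4.8).

*Step 2: solving the rule.* By (4.7) and (4.10),

$$
g_r=\sum_i\gamma_{a_i}+\beta_m\qquad\text{whenever }r\ge3\text{ and }p(\mathbf a)>0. \tag{4.11}
$$

Comparing $\mathbf a=(r)$ with $\mathbf a=(r-1,1)$ shows that $\gamma_r-\gamma_{r-1}$ equals a constant $d$ for $r\ge3$. Comparing $(2,2)$ with $(3,1)$ gives $\gamma_2-\gamma_1=d$. Positivity of all the $\gamma_a$ forces $d\ge0$.

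Put $\alpha'=d-\gamma_1$ and $\theta'=\beta_1-\alpha'$. Then (4.11) yields

$$
\gamma_a=da-\alpha',\qquad g_r=dr+\theta',\qquad \beta_m=\theta'+m\alpha'.
$$

Computing each of $p(3,1)$ and $p(2,1,1)$ in two ways from (4.10), we find

$$
p(3):p(2,1):p(1,1,1)=\gamma_1\gamma_2:\gamma_1\beta_1:\beta_1\beta_2.
$$

Moreover $p(3)+3p(2,1)+p(1,1,1)=1$ and $\gamma_1\gamma_2+3\gamma_1\beta_1+\beta_1\beta_2=(d+\theta')(2d+\theta')$. Therefore

$$
p(\mathbf a)=\frac{\prod_{l=1}^{m-1}(\theta'+l\alpha')}{\prod_{l=1}^{r-1}(dl+\theta')}\ \prod_{i=1}^m\prod_{l=1}^{a_i-1}(dl-\alpha') \tag{4.12}
$$

for $r=3$. The formula extends to larger $r$ by (4.10). In this induction, if both sides vanish at $\mathbf a$, then both vanish at every extension of $\mathbf a$.

If $\alpha'<0$, nonnegativity of $p(1,\dots,1)$ forces $\theta'=-L\alpha'$ for an integer $L$, and $L\ge2$ because $\beta_1>0$. There are now two cases.

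- If $d=0$, then $\alpha'<0$, and (4.12) equals $L(L-1)\cdots(L-m+1)/L^r$. This is type (iii).
- If $d>0$, then (4.12) is the Pitman sampling formula [14, Theorem 3.2] with $\alpha=\alpha'/d<1$ and $\theta=\theta'/d>-\alpha$. This is type (i) or (ii).

*Step 3: regular variation.* Let $d>0$. Since $g_3(t)=EN_{3,t}\to\infty$, we have $\gamma_1(t)\to\infty$. Also $\gamma_2(t)/\gamma_1(t)\to(2-\alpha)/(1-\alpha)$. Lemma 4.2 with $\kappa=1-\alpha$ gives $\rho<\infty$ and (2.1). By (4.1), $V_1'=V_2Q_1$, so

$$
\frac{V_1'(t)}{V_1(t)}=\beta_1(t)\sim\frac{\theta+\alpha}{1-\alpha}\,\gamma_1(t)\sim\frac{\theta+\alpha}{t_*-t}. \tag{4.13}
$$

As $V_1(t)=V'(Q(e^t))$, integration gives (2.2).

*Step 4: every listed law occurs.* For (i) and (ii), use the Pitman sampling formula itself, with $j!\,q_j=\prod_{l=1}^{j-1}(l-\alpha)$ and $k!\,v_k=\prod_{l=1}^{k-1}(\theta+l\alpha)$.

For (iii), take $V(z)=z^L$ and $q_j=1/j!$. The block sizes are then symmetric multinomial, conditioned to be positive.

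For (iv), take $q_j=e^{j^2-1}$, $v_1=c$, and $v_k=(1-c)e^{k^2-1}$ for $k\ge2$. The compositions $(n)$ and $(1,\dots,1)$ have weights $ce^{n^2-1}$ and $(1-c)e^{n^2-1}$. A composition with $2\le k\le n-1$ parts has weight at most

$$
\exp\{k^2+(n-k+1)^2-2\}\le e^{n^2-2n+3}.
$$

There are fewer than $2^n$ of these, so their total weight is negligible. $\square$

**Proof of Corollary 2.1.** Here $\beta_m(t)=Q_1(t)$ for all $m\ge1$. Thus $\alpha'=\beta_2-\beta_1=0$ and $d=\gamma_1>0$. Now (4.13) reads $Q_1(t)\sim\theta/(t_*-t)$, and Karamata's Tauberian theorem completes the proof. $\square$

### 4.3 Limit shapes

**Proof of Theorem 2.2.** The variables $J_n/s_n$ converge in law to $\bar\mu=E\mu$. So $J_n\to\infty$ and $J_n/n\to0$ in probability, and (4.4) holds.

*Step 1: the limit is nonrandom.* Take a partition of random size $N=N_{3,t}$ and draw three elements with replacement. Let $\varepsilon_t$ be the probability that they do not lie in three distinct blocks. By (4.5), $\varepsilon_t\le3E(J_N/N)\to0$. By (4.2), given that the blocks are distinct, their sizes are exactly independent with common law

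$$
\nu_t(j)=jq_je^{tj}/Q_1(t).
$$

Let $F^t$ be the distribution function of $\nu_t$, and put $F_n(x)=n^{-1}\sum_{j\le x}jM_{jn}$. The first two moments of $F_N(x)$ are within $\varepsilon_t$ of $F^t(x)$ and $F^t(x)^2$, respectively. Hence

$$
\sup_xE\big(F_N(x)-F^t(x)\big)^2\le3\varepsilon_t.
$$

Apply this at the $l/L$-quantiles of $F^t$, $1\le l<L$, and at the integers immediately preceding them. By monotonicity, letting $t\uparrow t_*$ and then $L\to\infty$, we obtain $E\sup_x|F_N(x)-F^t(x)|\to0$.

In view of (4.5), there are deterministic $n(t)\to\infty$ such that

$$
E\sup_x|F_{n(t)}(x)-F^t(x)|\to0.
$$

Put $\sigma(t)=s_{n(t)}$, and let $\xi_t$ have law $\nu_t$. The Kolmogorov distance between $\mu_{n(t)}$ and the nonrandom law of $\xi_t/\sigma(t)$ tends to zero in mean. Therefore $\xi_t/\sigma(t)$ converges in law to $\bar\mu$, and $\mu=\bar\mu$ almost surely.

*Step 2: identification.* Fix $u\ge0$ and put $t'=t-u/\sigma(t)$, so that $t'\to t_*$. By exponential tilting, $\xi_{t'}/\sigma(t)$ converges in law to

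$$
\mu^{(u)}(dx)=e^{-ux}\mu(dx)/\mathcal L(u),
$$

where $\mathcal L$ is the Laplace transform of $\mu$. But $\xi_{t'}/\sigma(t')$ converges in law to $\mu$. Both limits are carried by $(0,\infty)$, so $\sigma(t')/\sigma(t)$ stays in a compact subset of $(0,\infty)$. Consequently $\mu^{(u)}$ is a dilation of $\mu$.

It follows that $\mu$ has all moments, and that the squared coefficient of variation of $\mu^{(u)}$ is a constant $c\ge0$. The mean $m(u)=-\mathcal L'(u)/\mathcal L(u)$ therefore solves $m'=-cm^2$. If $c=0$, then $\mu$ is a point mass. If $c>0$, then $\mathcal L(u)=(1+cm(0)u)^{-1/c}$, so $\mu$ is gamma with shape $\kappa=1/c$.

*Step 3: the weights.* In the gamma case, replace $\sigma(t)$ by the solution of $Ee^{-\xi_t/\sigma}=\mathcal L(1)$. This solution is continuous in $t$ and asymptotic to the previous choice. Thus $t'=t-1/\sigma(t)$ takes every value sufficiently near $t_*$.

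Since $x^ae^{-x}$ is bounded, all moments of $\xi_{t'}/\sigma(t)$ converge to those of $\mu^{(1)}$. Hence $Q_2/Q_1\to\infty$ and $Q_1Q_3/Q_2^2\to1+1/\kappa$, and Lemma 4.2 applies. $\square$

### 4.4 Unrestricted constants

**Proof of Theorem 2.3.** Let $a_i=\lfloor e^{\sqrt i}(1+U_i/i)\rfloor$, where the $U_i$ are independent and uniform on $[0,1]$. There are at most $(2i+1)^D$ integer vectors $(c_1,\dots,c_i)$ with $c_i\ne0$ and $\sum|c_l|\le D$. For each of them, conditioning on $U_1,\dots,U_{i-1}$ shows that

$$
\Big|\sum_{l\le i}c_la_l\Big|>e^{0.9\sqrt i} \tag{4.14}
$$

fails with probability at most $3ie^{-0.1\sqrt i}$. By the Borel–Cantelli lemma we can fix a realisation such that, for each $D$, (4.14) holds for all these vectors once $i$ is large. Let $\mathcal A=\{a_i:i\ge1\}$, and note that $a_{i+1}/a_i\to1$.

Take $q$ to be the probability distribution proportional to $2^{-j}+j^{-4}\mathbf 1_{\{j\in\mathcal A\}}$. It has a mean $\bar m>1$ and finite variance.

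Fix $\mathbf x=(x_1,\dots,x_L,0,\dots)\in\nabla$ with $x_L>0$ and $\sum x_l<1$. Choose $b_l\in\mathcal A$ with $b_l\sim x_ln$, and set

$$
s=\sum_lb_l,\qquad k=L+\lfloor(n-s)/\bar m\rfloor.
$$

Given $K_n=k$, the block sizes are $k$ independent $q$-variables conditioned to have sum $n$. Fixing the first $L$ of them at $b_1,\dots,b_L$ and using the local central limit theorem, we see that the conditioning event has probability at least $cn^{-4L-1/2}$ for some $c>0$.

Call a variable large if it exceeds $n^{2/3}$, which has probability $O(n^{-2})$. Before conditioning, each of the following events has probability $O(n^{-4L-1})$:

- there are more than $4L$ large variables;
- some large variable lies outside $\mathcal A$;
- the sum of the variables that are not large differs from $\bar mk$ by more than $n^{3/4}$.

For the last event, use Bernstein's inequality. All three are therefore negligible after conditioning.

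Outside these events, the large variables have sum $s+O(n^{3/4})$. Apply (4.14), with $D=5L$, to the difference between their sum and $\sum b_l$. It shows that they consist of $b_1,\dots,b_L$ together with values that are $O(n^{5/6})$. Hence $\mathbf X_n\to\mathbf x$ in conditional probability.

The constants $C_{nk}$ allow $K_n$ to have any distribution with full support on $\{1,\dots,n\}$. So every finite mixture of the above point masses is an attainable limit. These mixtures are dense among the laws on $\nabla$, and a diagonal argument finishes the proof. $\square$

### 4.5 The domain of attraction

**Proof of Theorem 3.1.**

*Step 1: necessity of (A) and (B).* Suppose that $\mathbf X_n$ converges to $\mathrm{PD}(\alpha,\theta)$. Since $0<\alpha<1$, (2.1) and Karamata's theorem show that $\sum q_j\rho^j$ converges, with a regularly varying tail of index $-\alpha$. After a rescaling (1.3), we have $\rho=1$ and (A).

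The function $u\mapsto-\log Q(e^{-u})$ is continuous, strictly increasing, and regularly varying at 0 with index $\alpha$. Composing (2.2) with its inverse shows that $\sum_kkv_ke^{-ks}$ is regularly varying at $s=0$ with index $-(1+\theta/\alpha)$. The Tauberian theorem gives (B).

From now on assume (A) and (B). Let $T_k$ be a sum of $k$ independent $q$-variables. Write $\theta_m=\theta+m\alpha$ and $(k)_m=k(k-1)\cdots(k-m+1)$, and set $v_0=0$. Then

$$
Z_n^{(m)}=\sum_{k\ge m}(k)_m\,v_k\,P(T_{k-m}=n). \tag{4.15}
$$

**Lemma 4.3.** *Assume (A), (B) and aperiodicity. For $m\ge0$ there are constants $c_m>0$ and probability densities $\varphi_m$ on $(0,\infty)$, depending only on $\alpha,\theta,m$, with the following properties. Put*

$$
z_m(n)=c_m\,h(n)A(n)^{m-1}.
$$

- *(a) $c_m=\alpha\,\mathrm B(1-\alpha,\theta_{m+1})\,c_{m+1}$, where $\mathrm B$ is the beta function.*
- *(b) For $0<x_1<x_2<\infty$, the terms of (4.15) with $x_1<k/A(n)\le x_2$ have sum asymptotic to $z_m(n)\int_{x_1}^{x_2}\varphi_m$. In particular, $\liminf_nZ^{(m)}_n/z_m(n)\ge1$.*
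- *(c) If $\theta_m>1$, then $Z_n^{(m)}\sim z_m(n)$.*

*These limits hold along all integers $n$. In particular, $Z_n>0$ for all large $n$.*

*Step 2: convergence is equivalent to $Z_n\sim z_0(n)$.* The function $z_i$ is regularly varying with index $\theta_i-1$. Also

$$
A(n)\sum_{j\le yn}\frac jn\,q_j\to\frac{\alpha y^{1-\alpha}}{1-\alpha}.
$$

Together with Lemma 4.3(a), these facts give, for $i\ge1$,

$$
\sum_{j<n}\frac{jq_j}{n}\,\frac{z_i(n-j)}{z_{i-1}(n)}\,f(j/n)\to Ef(W_i),\qquad W_i\sim\mathrm{Beta}(1-\alpha,\theta_i). \tag{4.16}
$$

Here $f$ is any bounded, almost everywhere continuous function on $[0,1]$ that vanishes near 1.

Now remove the blocks in size-biased order. Let $W_{in}$ be the fraction of the remaining elements that is removed at step $i$, with $W_{in}=1$ if none remain. Write $n_i=n-j_1-\dots-j_i$. By (4.2), the first $m$ sizes are $j_1,\dots,j_m$ with probability

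$$
\frac{Z^{(m)}_{n_m}}{Z_n}\prod_{i=1}^m\frac{j_iq_{j_i}}{n_{i-1}}.
$$

Choose $m\ge1$ with $\theta_m>1$, and continuous functions $f_1,\dots,f_m$ that vanish near 1. When $\prod f_i(W_{in})\neq0$, every $n_i$ is at least a fixed positive multiple of $n$. So Lemma 4.3(c) lets us replace $Z^{(m)}_{n_m}$ by $z_m(n_m)$. Summing successively over $j_m,\dots,j_1$ with (4.16), we get

$$
\frac{Z_n}{z_0(n)}\,E\prod_{i=1}^mf_i(W_{in})\to\prod_{i=1}^mEf_i(W_i). \tag{4.17}
$$

Ranking and size-biased permutation preserve weak convergence on the space of nonnegative sequences with sum 1 [6]. Hence $\mathbf X_n$ converges to $\mathrm{PD}(\alpha,\theta)$ exactly when $(W_{in})_{i\ge1}$ converges in law to the independent sequence $(W_i)_{i\ge1}$. Since (4.17) holds for all large $m$, this happens exactly when

$$
Z_n\sim z_0(n). \tag{4.18}
$$

*Step 3: (4.18) implies (C).* Put $R_n(\delta)=\sum_{0\le\ell\le\delta n}q_{n-\ell}Z^{(1)}_\ell$. By (4.1), Lemma 4.3(b) and (4.16),

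$$
Z_n\ge(1-\delta)R_n(\delta)+\big(P(W_1<1-\delta)-o(1)\big)z_0(n).
$$

So (4.18) gives $\lim_{\delta\downarrow0}\limsup_nR_n(\delta)/z_0(n)=0$.

Choose $\ell_0$ such that $Z^{(1)}_\ell\ge c_1h(\ell)/2>0$ for all $\ell\ge\ell_0$. This controls the terms of (C) with $\ell\ge\ell_0$, since $z_0=c_0h/A$. The single term $\ell=\ell_0$ shows that $q_n=o(z_0(n))$, and this controls the finitely many remaining terms.

*Step 4: (C) implies (4.18).* Again a single term of (C) gives $q_n=o(z_0(n))$. We prove that $Z_n^{(i)}\sim z_i(n)$ by downward induction on $i$, starting from Lemma 4.3(c).

Suppose this holds for $i+1$. In the sum

$$
Z_n^{(i)}=\sum_{0\le\ell<n}\frac{n-\ell}{n}\,q_{n-\ell}\,Z^{(i+1)}_\ell,
$$

the terms with $\ell>\delta n$ contribute $\big(P(W_{i+1}<1-\delta)+o(1)\big)z_i(n)$, by (4.16). For $\ell\le\delta n$ beyond a fixed constant, we have $Z^{(i+1)}_\ell\le Ch(\ell)A(n)^i$. So the remaining terms contribute at most

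$$
CA(n)^i\sum_{1\le\ell\le\delta n}q_{n-\ell}h(\ell)+o(z_0(n)).
$$

Divide by $z_i(n)$, let $n\to\infty$, and then let $\delta\downarrow0$ using (C). This completes the induction and proves the equivalence.

*Step 5: the sufficient conditions for (C).* The function $h$ is regularly varying with index $\alpha+\theta-1$. If $\alpha+\theta>1$, then $\max_{\ell\le n}h(\ell)=O(h(n))$, so the upper limit in (C) is $O((1-\delta)^{-\alpha}-1)$. If $q_n=O(1/(nA(n)))$, it is $O(\delta^{\alpha+\theta})$, by Karamata's theorem. $\square$

**Proof of Corollary 3.1.** Take $m\ge1$ with $\theta_m>1$. Given the first $m$ size-biased blocks, the probability that $K_n=k$ is

$$
(k)_m\,v_k\,P(T_{k-m}=n_m)\big/Z^{(m)}_{n_m}.
$$

By Lemma 4.3 and the regular variation of $A$,

$$
\Big(W_{1n},\dots,W_{mn},\frac{K_n}{A(n)}\Big)\xrightarrow{D}\Big(W_1,\dots,W_m,\ \Xi_m\prod_{i\le m}(1-W_i)^\alpha\Big),
$$

where $\Xi_m$ has density $\varphi_m$ and is independent of $W_1,\dots,W_m$. Thus $(\mathbf X_n,K_n/A(n))$ has a limit law that depends only on $(\alpha,\theta)$.

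We identify this law using the Pitman–Yor weights

$$
q_j=\frac{\alpha\,\Gamma(j-\alpha)}{j!\,\Gamma(1-\alpha)},\qquad v_k=\frac{\Gamma(k+\theta/\alpha)}{k!}. \tag{4.19}
$$

They satisfy (A)–(C), with $A(n)\sim\Gamma(1-\alpha)n^\alpha$. In the consistent construction of that model, $\mathbf X_n\to\mathbf X$ and $K_n/n^\alpha\to\Gamma(1-\alpha)\lim_iiX_i^\alpha$ almost surely [14, Section 3.3]. This proves the first assertion.

For $k/A(n)$ in a compact subset of $(0,\infty)$, we have $P(T_k=n)\ge c/n$, by (5.3) below. Among $k$ independent $q$-variables, the proportion equal to $j$ differs from $q_j$ by more than $\delta$ with probability at most $2e^{-2\delta^2k}=o(1/n)$. Hence $M_{jn}/K_n\to q_j$ in probability.

Finally, the map $\mathbf x\mapsto(\#\{i:x_i>\lambda\})_{\varepsilon\le\lambda\le1}$ is $J_1$-continuous at each $\mathbf x$ whose coordinates are distinct and avoid $\varepsilon$ and 1. The limit $\mathbf X$ has this property almost surely. $\square$

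## 5. Appendix: Proofs of Lemmas

**Proof of Lemma 4.1.** Fix $a\ge1$ and $b\ge0$ with $q_a>0$ and $Z_b^{(1)}>0$. Keeping a single term in (4.1) gives

$$
Z^{(1)}_\ell\le\frac{(\ell+a)Z_{\ell+a}}{aq_a},\qquad jq_j\le\frac{(j+b)Z_{j+b}}{Z^{(1)}_b}.
$$

Let $M>a$ be an integer. By (4.3) and (4.4), there is $n_M$ such that, for $n\ge n_M$,

$$
Z_n\le C\sum_{M\le j\le(1-\varepsilon)n}(j+b)\,Z_{j+b}\,Z_{n-j+a}. \tag{5.1}
$$

The constant $C$ does not depend on $M$, and the inequality is trivial when $Z_n=0$. Enlarge $n_M$ so that $\varepsilon n_M>M+b$. Then both indices on the right lie in $[M,n-1]$, and the second is at least $\varepsilon n$.

For $s>0$ put $y_n=n^3Z_ns^n$. Since $\sum_{i\ge M}i^{-2}\le2/M$, (5.1) gives

$$
y_n\le\frac{C's^{-a-b}}{M}\,\max_{M\le i<n}y_i^2,\qquad n\ge n_M,
$$

with $C'=2C\varepsilon^{-3}$. Suppose that some $B>0$ satisfies

$$
C'Bs^{-a-b}\le M\qquad\text{and}\qquad y_i\le B\ \text{ for }M\le i<n_M. \tag{5.2}
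$$

Then by induction $y_n\le B$ for all $n\ge M$, and hence $\rho\ge s$.

First take $M=a+b+1$ and $B=Ms^{a+b}/C'$. The finitely many $y_i$ in (5.2) are $O(s^M)$ as $s\downarrow0$. So (5.2) holds for small $s$, and $\rho>0$.

Next suppose that $\rho<\infty$ and that $n^3Z_n\rho^n\le B/2$ for all $n$, for some finite $B$. Choose $M>a$ with $M\ge C'B\rho^{-a-b}$. Then (5.2) holds for some $s$ slightly larger than $\rho$, which is a contradiction. $\square$

**Proof of Lemma 4.2.** Since $Q_a'=Q_{a+1}$,

$$
(Q_1/Q_2)'=1-Q_1Q_3/Q_2^2\to-1/\kappa.
$$

As $Q_1/Q_2$ is positive, $t_*$ must be finite. As $Q_1/Q_2\to0$, integration gives $Q_1/Q_2\sim(t_*-t)/\kappa$. Thus $(t_*-t)Q_1'(t)/Q_1(t)\to\kappa$, so $u\mapsto Q_1(t_*-u)$ is regularly varying at 0 with index $-\kappa$. Karamata's Tauberian theorem gives the last assertion. $\square$

**Proof of Lemma 4.3.** Let $b(\cdot)$ be a positive nondecreasing asymptotic inverse of $A$. By (A), $T_k/b(k)$ converges in law to a stable variable $S$ with $Ee^{-uS}=\exp\{-\Gamma(1-\alpha)u^\alpha\}$. Its density $f_\alpha$ is bounded and continuous, and is positive on $(0,\infty)$.

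By aperiodicity, Gnedenko's local limit theorem [10, Section 50] gives

$$
\sup_n\big|b(k)P(T_k=n)-f_\alpha(n/b(k))\big|\to0.
$$

Consequently, for fixed $m$, and uniformly for $x=k/A(n)$ in compact subsets of $(0,\infty)$,

$$
nP(T_{k-m}=n)=x^{-1/\alpha}f_\alpha(x^{-1/\alpha})+o(1). \tag{5.3}
$$

Put $\eta=1+\theta/\alpha$. By (B), $H(xA(n))/H(A(n))\to x^\eta$. Integrating (5.3) against these measures proves (b), with

$$
c_m\varphi_m(x)=\eta\,x^{\theta_m/\alpha-1}\,x^{-1/\alpha}f_\alpha(x^{-1/\alpha}).
$$

The substitution $y=x^{-1/\alpha}$ and the standard formula for the moments of $S$ give

$$
c_m=\eta\alpha\,ES^{-\theta_m}=\eta\alpha\,\frac{\Gamma(1+\theta_m/\alpha)}{\Gamma(1+\theta_m)}\,\Gamma(1-\alpha)^{-\theta_m/\alpha}. \tag{5.4}
$$

This is finite because $\theta_m>-\alpha$. Taking the ratio of consecutive terms yields (a).

For (c), split $T_{k-m}$ into two halves. A sum of $l$ variables is at most $n$ with probability at most $e^{-l/A(n)}$, and its point probabilities are $O(1/b(l))$. Using one bound on each half, we get

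$$
P(T_{k-m}=n)\le\frac{C}{b(k)}\,e^{-k/(2A(n))},\qquad k>m.
$$

The term $k=m$ of (4.15) vanishes for $n\ge1$.

Let $U(x)=\sum_{1\le k\le x}k^mv_k/b(k)$. The function $H(x)x^{m-1}/b(x)$ is regularly varying with index $(\theta_m-1)/\alpha>0$. Summation over dyadic intervals, with Potter's bounds, therefore gives $U(x)=O(H(x)x^{m-1}/b(x))$. At $x=A(n)$ this bound is of order $z_m(n)$.

The terms of (4.15) with $k/A(n)\notin(x_1,x_2]$ thus have sum at most

$$
C\,U(x_1A(n))+C\sum_{i\ge0}e^{-2^{i-1}x_2}\,U\big(2^{i+1}x_2A(n)\big).
$$

Divide by $z_m(n)$ and take the upper limit in $n$. By Potter's bounds, the result tends to 0 as $x_1\downarrow0$ and $x_2\uparrow\infty$. Together with (b), this proves (c). $\square$

**Two checks on the constants.**

(a) For $v_k=1$ we have $\theta=\alpha$ and $H(x)\sim x^2/2$. Then (4.18) and (5.4) give

$$
Z_n\sim\frac{\sin\pi\alpha}{\pi}\,\frac{A(n)}{n},
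$$

which is the strong renewal asymptotic of [5, 9].

(b) For the weights (4.19) with $\theta>0$, we have $V(Q(z))=\Gamma(\theta/\alpha)\{(1-z)^{-\theta}-1\}$. Hence $Z_n\sim\Gamma(\theta/\alpha)n^{\theta-1}/\Gamma(\theta)$. Substituting $H(x)\sim x^\eta/\eta$ and $A(n)\sim\Gamma(1-\alpha)n^\alpha$ into $z_0(n)$ gives the same expression.

## References

[1] R. Arratia, A. D. Barbour and S. Tavaré. *Logarithmic Combinatorial Structures: A Probabilistic Approach.* European Mathematical Society, 2003.

[2] A. A. Balkema, C. Klüppelberg and S. I. Resnick. Limit laws for exponential families. *Bernoulli* 5 (1999), 951–968.

[3] J. Bertoin. *Random Fragmentation and Coagulation Processes.* Cambridge University Press, 2006.

[4] N. H. Bingham, C. M. Goldie and J. L. Teugels. *Regular Variation.* Cambridge University Press, 1987.

[5] F. Caravenna and R. Doney. Local large deviations and the strong renewal theorem. *Electron. J. Probab.* 24 (2019), paper 72.

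[6] P. Donnelly and P. Joyce. Continuity and weak convergence of ranked and size-biased permutations on the infinite simplex. *Stochastic Process. Appl.* 31 (1989), 89–103.

[7] M. M. Erlihson and B. L. Granovsky. Limit shapes of Gibbs distributions on the set of integer partitions: the expansive case. *Ann. Inst. Henri Poincaré Probab. Stat.* 44 (2008), 915–945.

[8] I. Fatkullin and V. Slastikov. Limit shapes for Gibbs ensembles of partitions. *J. Stat. Phys.* 172 (2018), 1545–1563.

[9] A. Garsia and J. Lamperti. A discrete renewal theorem with infinite mean. *Comment. Math. Helv.* 37 (1962/63), 221–234.

[10] B. V. Gnedenko and A. N. Kolmogorov. *Limit Distributions for Sums of Independent Random Variables.* Addison-Wesley, 1968.

[11] A. Gnedin and J. Pitman. Exchangeable Gibbs partitions and Stirling triangles. *J. Math. Sci.* 138 (2006), 5674–5685.

[12] S. Kerov. Coherent random allocations, and the Ewens–Pitman formula. *J. Math. Sci.* 138 (2006), 5699–5710.

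[13] R. Maller and S. Shemehsavar. Limit theorems for the Pitman–Yor frequency spectrum. arXiv:2607.23401, 2026.

[14] J. Pitman. *Combinatorial Stochastic Processes.* Lecture Notes in Mathematics 1875, Springer, 2006.

[15] B. Stufler. Gibbs partitions: a comprehensive phase diagram. *Ann. Inst. Henri Poincaré Probab. Stat.* 60 (2024); arXiv:2204.06982.

[16] B. Stufler. Poisson–Dirichlet graphons and permutons. arXiv:2601.14166, 2026.

[17] S. L. Zabell. The continuum of inductive methods revisited. In *The Cosmos of Science*, University of Pittsburgh Press, 1997, 351–385.
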